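# Quasi-optimal recovery of perturbed Cauchy matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to a nearest Cauchy matrix can a fast algorithm get? The error estimates of Liesen and Luce, and of Boito, Fasino and Meini, refer to a linearized problem, and the error of their algorithms can exceed the optimal one by an arbitrary factor. We give an algorithm that, for every real $n\times n$ matrix at positive distance from the Cauchy matrices, computes a Cauchy approximation that is optimal in the maximum norm up to a factor $\sqrt3(1+\eta)$. For fixed $\eta>0$ it takes $O(n^3\log n)$ operations, or $n^{2+o(1)}$ with high probability. No factor below $4/3$ is achievable in polynomial time unless P = NP. In the Frobenius norm, under an entrywise hypothesis on the perturbation, a convex program fits the data as well as the unperturbed matrix does, up to the contribution of the small entries.

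## 1. Introduction

A Cauchy matrix has entries $1/(x_i-y_j)$. Fast algorithms for such matrices work with the points $x_i$ and $y_j$, so when only noisy entries are available these points must be estimated first.

Liesen and Luce [8] formulated this task as a nonlinear best approximation problem, and replaced it by a linear problem for the entrywise reciprocal of the data matrix $A$. Boito, Fasino and Meini [1] embedded the algorithms of [8] in a family of projection methods. Their main estimate, recalled in Theorem 2.1, shows that these methods are quasi-optimal for the linear problem. The resulting bound on the error $A-C$ has three limitations. It excludes zero entries. It assumes that the computed points satisfy $x_i\ne y_j$. Finally, it is not controlled by the distance of $A$ from the Cauchy matrices, because small errors in small entries become large after reciprocation. We know of no earlier efficient algorithm whose error is bounded by a constant multiple of that distance.

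Two related problems have been treated by first fixing signs or an ordering and then solving linear inequalities, and we follow the same plan. Håstad, Ivansson and Lagergren [5] fit points on a line to given distances in the maximum norm, with approximation factor $2$ and hardness below $7/5$. Gillis and Shitov [4] study rank-one approximation in the maximum norm through the graph of the entries that exceed the tolerance. In a rank-one matrix, the signs along a path of that graph determine the sign of the entry joining its ends. This is false for Cauchy matrices, and our main work is to find a substitute.

Section 2 collects preliminary material. In Section 3 we prove that the signs are determined along paths of entries larger than $\sqrt3$ times the tolerance, and that this threshold is sharp. Section 4 contains the main result, Theorem 4.3. In the maximum norm it removes all three limitations, bounding the error by $\sqrt3(1+\eta)$ times the best possible one. Section 5 shows that factors below $4/3$ are NP-hard to achieve. Section 6 treats the Frobenius norm under a hypothesis on the noise. We do not obtain a constant factor for arbitrary matrices in that norm. Section 7 gives two examples, one of which shows that the algorithms of [1, 8] are not quasi-optimal in either norm.

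### 1.1. Notation

All matrices are real, and $A$ is $n\times n$ with $n\ge2$. We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $\|A\|_{\rm F}$ for the Frobenius norm. The symbol $\|\cdot\|_\star$ stands for either norm. The entrywise reciprocal of $A$ is $A^{[-1]}$, and $\mathbf 1$ is the all-ones vector. Costs count exact arithmetic operations and comparisons.

We regard the rows and columns of $A$ as $2n$ distinct *vertices*. For $\tau\ge0$, the bipartite graph $G(\tau)$ joins row $i$ to column $j$ when $|A_{ij}|>\tau$.

## 2. Preliminaries on Cauchy approximation and sign patterns

Let $H(x,y)=x\mathbf 1^T-\mathbf 1y^T$. If this matrix has no zero entries, then $x,y$ are *Cauchy points* and $\mathtt{Cauchy}(x,y)=H(x,y)^{[-1]}$. As in [1, 8], repetitions within $x$ or within $y$ are allowed. Put

$$
\operatorname{dist}_\star(A)=\inf_{C\text{ Cauchy}}\|A-C\|_\star,\qquad
\mu_\star(A)=\min_{x,y}\|A^{[-1]}-H(x,y)\|_\star ,
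$$

where the second quantity requires nonzero entries. The estimate we aim to improve is the following.

**Theorem 2.1** ([1, Thm. 3.5]). *Let $A$ have no zero entries, let $v^T\mathbf 1=w^T\mathbf 1=1$, and write $M_u=I-\mathbf 1u^T$. Let $H(x,y)=A^{[-1]}-M_vA^{[-1]}M_w^T$ and $\nu=\|M_v\|_\infty\|M_w\|_\infty$. Then $\|A^{[-1]}-H(x,y)\|_\star\le\alpha\mu_\star(A)$, with $\alpha=\nu$ for the maximum norm and $\alpha=\|M_v\|_2\|M_w\|_2$ for the Frobenius norm. If $x,y$ are Cauchy points and $C=\mathtt{Cauchy}(x,y)$, then*

$$
\frac{\|A-C\|_\star}{\|A\|_\star}\le\nu\,\mu_{\max}(A)\|C\|_{\max},\qquad
\frac{\|A-C\|_\star}{\|C\|_\star}\le\nu\,\mu_{\max}(A)\|A\|_{\max}. \tag{1}
$$

The infimum defining $\operatorname{dist}_\star(A)$ need not be attained, as $A=0$ shows, so we also use limits of Cauchy matrices. Partition the vertices into classes and choose points such that $x_i\ne y_j$ within each class. The associated *split Cauchy matrix* has entry $1/(x_i-y_j)$ when row $i$ and column $j$ are in the same class, and $0$ otherwise.

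**Lemma 2.2.** *Given the classes and points of a split Cauchy matrix $B$, and $\gamma>0$, one can compute in $O(n)$ operations the points of a Cauchy matrix $C$ with $\|B-C\|_{\max}\le\gamma$.*

*Proof.* Let $R$ be the largest modulus of a point, and translate the $h$-th class by $h(2R+1/\gamma)$. Entries within classes are unchanged, and points of different classes are at least $1/\gamma$ apart. ∎

A *placement* on a vertex set $W$ assigns a real point to each vertex of $W$. It is *$\varepsilon$-feasible* if $x_i\ne y_j$ and $|A_{ij}-1/(x_i-y_j)|\le\varepsilon$ for all rows $i$ and columns $j$ in $W$. Its *signs* are $\sigma_{ij}=\operatorname{sign}(x_i-y_j)$.

Suppose the signs are prescribed, and put

$$
a_{ij}=\sigma_{ij}A_{ij},\qquad \delta_{ij}=\sigma_{ij}(x_i-y_j). \tag{2}
$$

A placement is $\varepsilon$-feasible with these signs exactly when, for every pair,

$$
a_{ij}+\varepsilon>0,\qquad \delta_{ij}\ge\frac1{a_{ij}+\varepsilon},\qquad
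\delta_{ij}\le\frac1{a_{ij}-\varepsilon}\ \text{ if } a_{ij}>\varepsilon. \tag{3}
$$

These are *difference constraints*. One single-source shortest path computation with real weights solves them or detects infeasibility [2, §24.4]. Let $S(n)$ be its cost for $2n$ unknowns. The Bellman–Ford algorithm gives $S(n)=O(n^3)$. The randomized algorithm of Khanna and Song [6, Thm. 1.1] gives $S(n)=n^{2+o(1)}$ with high probability; see also the independent work [7].

It remains to find the signs. They cannot be read from the entries with $|A_{ij}|\le\varepsilon$.

## 3. Recovering the signs from the large entries

In this section $\varepsilon=1$. The general case follows by dividing $A$ by $\varepsilon$ and multiplying the points by $\varepsilon$. Set

$$
\ell=\frac1{\sqrt3+1},\qquad\text{so that}\qquad 1+\ell=\frac1{\sqrt3-1}.
$$

Let $(a,a')$ be a vector with nonzero coordinates. We call it *compatible* if $|1/a-1/a'|\le2$. We call it *short* if some $\alpha$ with $|\alpha|>\sqrt3$ lies within distance $1$ of both $1/a$ and $1/a'$. Both properties are preserved by negation.

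The values of $x_i-y_j$ in two $1$-feasible placements form a compatible vector. This vector is short if $|A_{ij}|>\sqrt3$.

**Lemma 3.1.**

1. *If $(a,a')$ is short, then $aa'>0$, $\max\{|a|,|a'|\}<1+\ell$, and $|a-a'|<1$.*
2. *If $(a,a')$ is compatible, $aa'>0$, and $\min\{|a|,|a'|\}<\ell$, then it is short.*
3. *If $d,d'>0$ and $(d,-d')$ is compatible, then $\omega=2d-1$ is positive and $2d'-1\ge1/\omega$.*

*Proof.* In the first case both coordinates have the sign of $\alpha$. Their moduli lie in $[1/(|\alpha|+1),1/(|\alpha|-1)]$, an interval of length $2/(\alpha^2-1)<1$.

In the second case we may assume $0<a\le a'$. Then $\alpha=1/a-1>\sqrt3$ has the required property.

In the third case $1/d+1/d'\le2$, which gives $d>1/2$ and $(2d-1)(2d'-1)\ge1$. ∎

**Lemma 3.2.** *A compatible vector $(d,-d')$ with $d,d'>0$ is not a sum of three short vectors.*

*Proof.* Let $(a,a')$ be short, with associated number $\alpha$, and let $z=(\alpha+1)/(\alpha-1)>0$. For either sign of $\alpha$ we have $a,a'\in[1/(\alpha+1),1/(\alpha-1)]$. Hence

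$$
1+2a\le z,\qquad 1-2a'\le\frac1z,\qquad z+\frac1z=2+\frac4{\alpha^2-1}<4 .
$$

If the claim fails, summation and Lemma 3.1(3) give positive numbers $\omega,z_1,z_2,z_3$ with $z_m+1/z_m<4$ and

$$
z_1+z_2+z_3\ge4+\omega,\qquad \frac1{z_1}+\frac1{z_2}+\frac1{z_3}\ge4+\frac1\omega. \tag{4}
$$

These conditions are unchanged when all four numbers are inverted. We may therefore assume $z_1\ge z_2\ge z_3$ and $h=\omega-z_2\ge0$.

The first inequality in (4) gives $z_3-h\ge4-z_1>1/z_1$. Therefore

$$
\frac1{z_2}-\frac1\omega=\frac h{z_2\omega}\le\frac h{z_3(z_3-h)}=\frac1{z_3-h}-\frac1{z_3}<z_1-\frac1{z_3}.
$$

It follows that $\sum_m1/z_m<z_1+1/z_1+1/\omega<4+1/\omega$, contradicting (4). ∎

Lemma 3.2 determines the sign at the ends of a path of length three. Along a longer path the uncertainties accumulate, and the entries outside the path must be used too. We show that twelve vertices always suffice.

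Let $p_0,\dots,p_k$ be a simple path in $G(\sqrt3)$ from a row $i=p_0$ to a column $j=p_k$, with $k\ge3$. Suppose that signs are prescribed for all row–column pairs of its vertices except $(i,j)$. Label an interior column $c$ by the prescribed sign of $y_c-x_i$, and an interior row $r$ by that of $x_r-y_j$. Let $\lambda_m$ be the label of $p_m$, with $\lambda_0=\lambda_k=0$. Choose

- an odd $s\in[1,k-2]$ with $\lambda_s=\lambda_1\ne\lambda_{s+2}$;
- an even $t\in[2,k-1]$ with $\lambda_t=\lambda_{k-1}\ne\lambda_{t-2}$;
- if $\lambda_1\ne\lambda_{k-1}$, an index $q\in[1,k-2]$ with $\lambda_q\ne\lambda_{q+1}$.

Each index marks a change in a sequence whose two end terms differ. It therefore exists, and binary search finds it by reading $O(\log k)$ labels. Define the *witness set*

$$
W=\{p_0,p_1,p_{k-1},p_k,\ p_s,p_{s+1},p_{s+2},\ p_{t-2},p_{t-1},p_t,\ p_q,p_{q+1}\},
$$

omitting the last two vertices when $q$ is undefined.

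**Theorem 3.3.** *All $1$-feasible placements on $W$ that have the prescribed signs give the same sign to $x_i-y_j$.*

*Proof.* Suppose that two such placements disagree. Identify each vertex with the point of the plane whose coordinates are its positions in the two placements.

We may exchange the placements and translate each of them. We may also negate $A$ and both placements, which reverses all labels and preserves the conditions on $s,t,q$. Thus we can assume

$$
i=(0,d'),\qquad j=(d,0),\qquad 0<d\le d' .
$$

The vector $j-i=(d,-d')$ is compatible, so $d'\ge1$. Every other row–column pair in $W$ has a compatible difference and is comparable in the strict coordinatewise order $<$.

For a row and a column, write $u\sim v$ if $u-v$ is short. This holds for consecutive vertices of the path. By Lemma 3.1(2), it also holds for every row–column pair other than $(i,j)$ that differs by less than $\ell$ in one coordinate. By Lemma 3.2,

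$$
\text{there is no chain } i\sim c\sim r\sim j. \tag{5}
$$

The labels divide the columns $c$ and rows $r$ of $W\setminus\{i,j\}$ into four sets:

$$
K^+=\{c>i\},\quad K^-=\{c<i\},\quad R^+=\{r>j\},\quad R^-=\{r<j\}.
$$

Call a row *near* if it belongs to $R^+$ and its first coordinate is at most $1$. Call a column *near* if it belongs to $K^-$ and its first coordinate is at least $d-1$.

The setting has a symmetry: apply $u\mapsto(d,d')-u$, exchange rows with columns, and reverse the path. This exchanges $i$ with $j$, $K^-$ with $R^+$, and $K^+$ with $R^-$. It also exchanges near rows with near columns, and the roles of $s$ and $t$. We prove four claims.

**(a)** *If $r$ is a near row, then no $c\in K^-$ satisfies $c\sim i$, and no $c\in K^+$ satisfies $c\sim r$.*

Write $r=(d+b,b')$ with $b,b'>0$, and $r-i=(e,-e')$. Put $\omega=2d-1$ and $\beta=1-2b$. Since $d+b\le1$, we have $0<\omega\le\beta<1$. Compatibility of $(b,b')$ gives $2b'\le1/\beta-1$. By Lemma 3.1(3),

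$$
2e=2+\omega-\beta,\qquad 2e'=2d'-2b'\ge2+\frac1\omega-\frac1\beta .
$$

As $1/\omega-1/\beta\ge\beta-\omega\ge0$, we get $e'\ge1$ and $e+e'\ge2$. By Lemma 3.1(1), $r-i$ is not a sum of two short vectors. So no column $c$ satisfies $i\sim c\sim r$.

If $c\in K^-$ and $c\sim i$, then $c<r$, as the first coordinates show. The second coordinate of $r-c$ is thus positive and less than $1+\ell-e'\le\ell$. Hence $c\sim r$, a contradiction.

If $c\in K^+$ and $c\sim r$, the second coordinate of $c-i$ is positive and less than $1+\ell-e'\le\ell$. Hence $c\sim i$, again a contradiction.

**(b)** *No $c\in K^+$ and $r\in R^-$ satisfy $c\sim r$.*

Otherwise the second coordinates of $r,j,i,c$ increase in this order and span less than $1+\ell$. The middle gap is $d'\ge1$, so both outer gaps are less than $\ell$. This gives $i\sim c\sim r\sim j$, contrary to (5).

**(c)** *Let $c\in K^-$, $r\in R^+$ and $c\sim r$. If $r$ is not near, then $c\sim i$ and $c$ is near.*

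The first coordinate of $r$ exceeds $1$, so that of $c$ lies in $(-\ell,0)$. Hence $c\sim i$. If $c$ were not near, the symmetric argument would give $r\sim j$, contrary to (5).

**(d)** *If $p_1\in K^+$, there is a near column $c$ with $c\sim i$.*

Here $p_s\in K^+$. The row $r=p_{s+1}$ lies in $R^+$ by (b), and is not near by (a). By the choice of $s$, either $p_{s+2}\in K^-$ or $p_{s+2}=j$. In the first case (c) proves the claim.

In the second case $i\sim p_1$ and $r\sim j$. If $r<p_1$, the first coordinates of both $r$ and $p_1$ lie in $(1,1+\ell)$. If $p_1<r$, their second coordinates lie in $(d',1+\ell)\subseteq(1,1+\ell)$. Either way $p_1\sim r$, contrary to (5). This proves (d).

Now some $c\in K^-$ satisfies $c\sim i$: take $p_1$ if it lies in $K^-$, and use (d) otherwise. By (a) there are no near rows, and by symmetry there are no near columns. Then (d) forces $p_1\in K^-$, and by symmetry $p_{k-1}\in R^+$.

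Thus $\lambda_1\ne\lambda_{k-1}$, and $q$ is defined. The edge $p_qp_{q+1}$ joins $K^+$ to $R^-$, or $K^-$ to $R^+$. The first alternative contradicts (b). The second contradicts (c), since no vertex is near. ∎

**Remark 3.4.** The threshold $\sqrt3$ cannot be lowered. For

$$
A=\begin{pmatrix}-1/\sqrt3&\sqrt3\\ \sqrt3&\sqrt3\end{pmatrix},
$$

the placements $x=(0,1)$, $y=(1-\ell,-\ell)$ and $x=(2+\ell,1+\ell)$, $y=(0,1)$ both have error exactly $1$ in every entry. Their signs differ only in position $(1,1)$.

## 4. A quasi-optimal algorithm for Cauchy parameter recovery

Algorithm A uses Theorem 3.3 to test a given tolerance.

> **Algorithm A: Test of a tolerance**
>
> **Input:** Matrix $A$ and $\varepsilon>0$.
> **Output:** A split Cauchy matrix, or failure.
>
> 1. Compute a spanning tree of each component of $G(\sqrt3\,\varepsilon)$. Order its vertices so that every initial segment spans a subtree.
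> 2. For each vertex $v$ in this order, run a depth-first search from $v$ in the subtree spanned by $v$ and the earlier vertices. On reaching a vertex that forms a row–column pair $(i,j)$ with $v$:
>    - if $(i,j)$ is a tree edge, set $\sigma_{ij}=\operatorname{sign}A_{ij}$;
>    - otherwise form the witness set $W$ of the tree path from $i$ to $j$. Set $\sigma_{ij}=1$ if this choice makes (3) solvable on $W$, and $\sigma_{ij}=-1$ if not.
> 3. Solve (3) for all row–column pairs lying in a common component. If there is no solution, report failure. Otherwise return the solution, with the components as classes.

**Lemma 4.1.** *Algorithm A takes $O(n^2\log n+S(n))$ operations. If it fails, then $\operatorname{dist}_{\max}(A)\ge\varepsilon$. Otherwise its output $B$ satisfies $\|A-B\|_{\max}\le\sqrt3\,\varepsilon$, and $\|A-B\|_{\max}\le\varepsilon$ if $G(\sqrt3\,\varepsilon)$ is connected.*

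*Proof.* When $(i,j)$ is reached, all other row–column pairs on its tree path already have signs. Those not containing $v$ were treated in earlier searches, and those containing $v$ earlier in the current search. The path is the search stack, which we store in an array. Finding $W$ thus costs $O(\log n)$, and the test on at most twelve vertices costs $O(1)$. This proves the cost bound.

Suppose that a Cauchy matrix $C$ satisfies $\|A-C\|_{\max}\le\varepsilon$. We show by induction that the assigned signs are those of $C$. This is clear for tree edges. For any other pair, the sign of $C_{ij}$ makes (3) solvable on $W$, and by Theorem 3.3 the opposite sign does not. Hence the points of $C$ solve the system in step 3, and the algorithm does not fail.

Finally, any output has error at most $\varepsilon$ within components. Between components, $B_{ij}=0$ and $|A_{ij}|\le\sqrt3\,\varepsilon$. ∎

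To bisect on $\varepsilon$ in a number of steps independent of the entries of $A$, we need a rough initial estimate.

**Lemma 4.2.** *In $O(n^2\log n)$ operations one can compute a split Cauchy matrix $B$ with $\|A-B\|_{\max}\le8n\operatorname{dist}_{\max}(A)$.*

*Proof.* Apply Kruskal's algorithm [2, §23.2] to $G(0)$, scanning entries by decreasing modulus. Let $e_1,\dots,e_m$ be the selected edges, in order. Solve $\hat x_i-\hat y_j=1/A_{ij}$ on this forest.

For $0\le k\le m$, let $B_k$ be the split Cauchy matrix with these points whose classes are the components formed by $e_1,\dots,e_k$. Discard $B_k$ if one of its denominators vanishes, and return the remaining $B_k$ with the smallest error.

The largest error between classes is $|A_{e_{k+1}}|$, or $0$ when $k=m$. Each entry within a class is examined once, when its row and column are first joined. This gives the cost bound.

Now let $C$ be Cauchy with $\|A-C\|_{\max}\le\varepsilon$, where $\varepsilon>0$. Let $k$ be the number of forest edges of modulus greater than $8n\varepsilon$. The error between classes is then at most $8n\varepsilon$.

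For $i,j$ in one class, let $a>8n\varepsilon$ be the smallest modulus on the forest path joining them. Kruskal's rule gives $|A_{ij}|\le a$, so $|C_{ij}|\le9a/8$. The path has fewer than $2n$ edges, and each of them satisfies

$$
\Big|\frac1{A_e}-\frac1{C_e}\Big|\le\frac{\varepsilon}{a(a-\varepsilon)}\le\frac{8\varepsilon}{7a^2}.
$$

Summing along the path, $\theta=\hat x_i-\hat y_j-1/C_{ij}$ satisfies $|\theta|\le16n\varepsilon/(7a^2)$. Hence $|\theta C_{ij}|<1/3$. It follows that $\hat x_i\ne\hat y_j$ and

$$
\Big|\frac1{\hat x_i-\hat y_j}-C_{ij}\Big|=\frac{|\theta|C_{ij}^2}{|1+\theta C_{ij}|}\le\frac32\cdot\frac{16}7\cdot\frac{81}{64}\,n\varepsilon<5n\varepsilon .
$$

So $B_k$ is not discarded, and $\|A-B_k\|_{\max}\le8n\varepsilon$. Let $\varepsilon$ decrease to $\operatorname{dist}_{\max}(A)$. ∎

> **Algorithm B: Quasi-optimal recovery of Cauchy points**
>
> **Input:** Matrix $A$ and $0<\eta\le1$.
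> **Output:** Cauchy points, or a representation of $A$ as a split Cauchy matrix.
>
> 1. Compute $B$ by Lemma 4.2. If $B=A$, return it.
> 2. Set $U=\|A-B\|_{\max}$ and $L=U/(8n)$.
> 3. While $U>(1+\eta/2)L$, run Algorithm A with $\varepsilon=(L+U)/2$. If it fails, set $L=\varepsilon$. Otherwise set $U=\varepsilon$ and replace $B$ by its output.
> 4. Apply Lemma 2.2 to $B$ with $\gamma=\eta L/2$, and return the resulting points.

**Theorem 4.3.** *Let $A\in\mathbb R^{n\times n}$ be arbitrary and let $0<\eta\le1$. If $\operatorname{dist}_{\max}(A)=0$, Algorithm B represents $A$ exactly as a split Cauchy matrix. Otherwise it returns the points of a Cauchy matrix $\widehat C$ with*

$$
\|A-\widehat C\|_{\max}\le\sqrt3\,(1+\eta)\operatorname{dist}_{\max}(A). \tag{6}
$$

*If the graph $G\big(\sqrt3(1+\eta)\operatorname{dist}_{\max}(A)\big)$ is connected, the factor $\sqrt3$ can be omitted from (6). The algorithm takes*

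$$
O\big((n^2\log n+S(n))\log(n/\eta)\big)
$$

*operations. This is $O(n^3\log(n/\eta))$ deterministically and, for fixed $\eta$, $n^{2+o(1)}$ with high probability.*

*Proof.* By Lemmas 2.2 and 4.2, the algorithm stops at step 1 exactly when the distance is zero. Otherwise Lemmas 4.1 and 4.2 show that the following hold throughout step 3:

- $0<L\le\operatorname{dist}_{\max}(A)$;
- $\|A-B\|_{\max}\le\sqrt3\,U$;
- $\|A-B\|_{\max}\le U$ if $G(\sqrt3\,U)$ is connected.

Each iteration halves $U-L$, and $L$ never decreases. There are therefore at most $\lceil\log_2(16n/\eta)\rceil$ iterations.

At termination $U\le(1+\eta/2)\operatorname{dist}_{\max}(A)$, and step 4 adds at most $(\eta/2)\operatorname{dist}_{\max}(A)$ to the error. This proves (6). If the graph in the statement is connected, so is its supergraph $G(\sqrt3\,U)$, and the third property gives the sharper bound. ∎

Comparisons with $\sqrt3\,\varepsilon$ can be made by squaring. For rational input, the deterministic version therefore uses only rational numbers of polynomial length.

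**Corollary 4.4.** *Let $\operatorname{dist}_{\max}(A)>0$, and let $\widehat C$ be computed by Algorithm B with $\eta=1/10$.*

1. *If $A=C+E$ with $C$ Cauchy, then $\|\widehat C-C\|_{\max}\le3\|E\|_{\max}$.*
2. *If $A$ has no zero entries and $\kappa=\mu_{\max}(A)\|A\|_{\max}<1$, then*
$$
\frac{\|A-\widehat C\|_{\max}}{\|A\|_{\max}}\le\frac{2\kappa}{1-\kappa}.
$$

*Proof.* The factor in (6) is less than $2$, so the first claim follows from the triangle inequality.

For the second, let $D=H(x,y)$ attain $\mu_{\max}(A)$. Then $|1-A_{ij}D_{ij}|\le\kappa$. As in [8, Thm. 3.5], this gives $D_{ij}\ne0$ and

$$
|A_{ij}-1/D_{ij}|\le\frac{\kappa}{1-\kappa}|A_{ij}|. \tag{7}
$$

Now apply (6). ∎

The second claim recovers an estimate of the form (1). To first order its constant is $2$, whereas $\nu=4$ for $v=w=e_1$. The main gain is that (6) needs no hypothesis on $\kappa$, on the size of the noise, or on the separation of the points.

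## 5. A lower bound on the approximation factor

A constant greater than $1$ is unavoidable in (6) unless P = NP. We use the theorem of Lund and Yannakakis [9] that, unless P = NP, no polynomial-time algorithm approximates the chromatic number of a graph within a constant factor. Stronger bounds are in [3].

**Theorem 5.1.** *Let $1\le\rho<4/3$. Unless P = NP, no polynomial-time algorithm computes, for every rational $A$ with $\operatorname{dist}_{\max}(A)>0$, the points of a Cauchy matrix with error at most $\rho\operatorname{dist}_{\max}(A)$ in the maximum norm. This holds even for matrices with entries in $\{0,\,2/3,\,-4/3,\,-2\}$.*

*Proof.* We may assume that $\rho$ is rational. Let $\Gamma$ be a graph with $N$ vertices and at least one edge, and let $1\le k\le N$.

We name rows and columns by their points. There is a root row $x_0$. Each vertex $v$ has rows $x_{v,1},\dots,x_{v,k}$ and columns $y_{v,1},\dots,y_{v,k},z_v$. Write $x_{v,0}=x_0$ and $x_v=x_{v,k}$. Add $N-1$ zero rows to make the matrix square. The nonzero entries of $A$ are

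- $-4/3$ in positions $(x_{v,h-1},y_{v,h})$ and $(x_{v,h},y_{v,h})$, for $1\le h\le k$;
- $-2$ in positions $(x_v,z_v)$;
- $2/3$ in positions $(x_u,z_v)$ and $(x_v,z_u)$, for every edge $uv$.

An edge $uv$ produces a $2\times2$ submatrix with diagonal entries $-2$ and off-diagonal entries $2/3$. It violates the identity $1/C_{11}+1/C_{22}=1/C_{12}+1/C_{21}$ of Cauchy matrices. By continuity, $\operatorname{dist}_{\max}(A)>0$.

Suppose that $\Gamma$ has a proper coloring $f$ with colors $1,\dots,k$. Place the root and the added rows at $0$, and set

$$
x_{v,h}=2\min\{h,f(v)\},\qquad y_{v,h}=x_{v,h}+1,\qquad z_v=x_v+1 .
$$

All row–column differences are odd integers, so all Cauchy entries lie in $[-1,1]$. In the three kinds of position listed above they lie in $\{-1,-1/3\}$, $\{-1\}$ and $[-1/3,1]$, respectively. Hence $\operatorname{dist}_{\max}(A)\le1$.

Conversely, consider any Cauchy points with error at most $\rho$, and let $T=1/(4/3-\rho)$. The entries $-4/3$ force both $y_{v,h}-x_{v,h-1}$ and $y_{v,h}-x_{v,h}$ into $(0,T]$. Thus $|x_v-x_0|<kT$. The entries $-2$ give $0<z_v-x_v\le1/(2-\rho)$.

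If $uv$ is an edge with $x_u\le x_v$, then $x_u<z_v$, and the entry $2/3$ gives $z_v-x_u\ge1/(\rho-2/3)$. Therefore

$$
x_v-x_u\ge g:=\frac1{\rho-2/3}-\frac1{2-\rho}>0 .
$$

So $v\mapsto\lfloor(x_v-x_0)/g\rfloor$ is a proper coloring with at most $2kT/g+2$ colors.

Run the supposed algorithm for $k=1,2,\dots$ until its error is at most $\rho$. This happens for some $k\le\chi(\Gamma)$. We obtain a coloring with at most $(2T/g+2)\chi(\Gamma)$ colors, which implies P = NP. ∎

We do not know where in $[4/3,\sqrt3]$ the best polynomial-time factor lies. Remark 3.4 shows only that the sign argument cannot be pushed further.

## 6. A convex recovery method for the Frobenius norm

Fix $\varepsilon\ge0$. Call a Cauchy matrix $C$ *$\varepsilon$-admissible* if every entry satisfies

$$
|A_{ij}-C_{ij}|\le\varepsilon,\qquad\text{or}\qquad |A_{ij}|>\varepsilon\ \text{ and }\ C_{ij}/A_{ij}\ge2/3 .
$$

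This holds, for instance, if $|A_{ij}-C_{ij}|\le\max\{\varepsilon,|A_{ij}|/3\}$, so both additive and relative noise are allowed. On every edge of $G(6\varepsilon)$, an admissible matrix satisfies $C_{ij}/A_{ij}\ge2/3$, and hence $|C_{ij}|>4\varepsilon$.

**Lemma 6.1.** *Suppose that an $\varepsilon$-admissible matrix exists. All such matrices have the same signs within each component of $G(6\varepsilon)$, and these signs can be computed from $A$ and $\varepsilon$ in $O(n^2)$ operations.*

*Proof.* If $|A_{ij}|>\varepsilon$, the sign is that of $A_{ij}$. Otherwise $0<|C_{ij}|\le2\varepsilon$, so $|x_i-y_j|\ge1/(2\varepsilon)$. In a spanning tree of the component, let $j'$ be the column two steps before $j$ on the path from $i$. Then $|y_j-y_{j'}|<2/(4\varepsilon)$, so $\sigma_{ij}=\sigma_{ij'}$. One tree traversal from each row gives all the signs. ∎

Use these signs in (2). For pairs in a common component, define

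$$
\varphi_{ij}(\delta)=\begin{cases}(1/\delta-a_{ij})^2 & \text{if }|A_{ij}|>6\varepsilon,\\ \max\{1/\delta-a_{ij},0\}^2&\text{otherwise.}\end{cases}
$$

With the sum and the constraints running over these pairs, consider

$$
\min_{x,y}\sum\varphi_{ij}(\delta_{ij})\quad\text{subject to}\quad \delta_{ij}>0,\qquad \delta_{ij}\le\frac3{2a_{ij}}\ \text{ if }|A_{ij}|>6\varepsilon. \tag{8}
$$

**Theorem 6.2.** *Suppose that an $\varepsilon$-admissible matrix exists. Then (8) is a convex program and has a minimizer. Let $B$ be the split Cauchy matrix defined by a minimizer and by the components of $G(6\varepsilon)$. For every $\varepsilon$-admissible $C$,*

$$
\|A-B\|_{\rm F}^2\le\|A-C\|_{\rm F}^2+\sum_{|A_{ij}|\le6\varepsilon}A_{ij}^2 .
$$

*Proof.* The second derivative of $(1/\delta-a)^2$ is $2(3-2a\delta)/\delta^4$, which is nonnegative on the prescribed range. The other terms are nondecreasing convex functions of the convex function $1/\delta$. So the program is convex.

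The points of $C$ are feasible, with objective value at most $\|A-C\|_{\rm F}^2$. After one point in each component is fixed, the feasible set is bounded. The objective tends to infinity when some $\delta_{ij}\to0$. Hence a minimizer exists.

On an edge of $G(6\varepsilon)$, the squared error of $B$ equals $\varphi_{ij}$. For any other pair in a component it either equals $\varphi_{ij}$ or, when $0<1/\delta_{ij}<a_{ij}$, is at most $A_{ij}^2$. Between components it equals $A_{ij}^2$. Summing gives the claim. ∎

**Corollary 6.3.** *Let $A$ have no zero entries, let $\kappa=\mu_{\max}(A)\|A\|_{\max}$, and take $\varepsilon=0$. In each of the following cases, (8) yields a Cauchy matrix $B$.*

1. *If $\kappa\le1/2$, then $\|A-B\|_{\rm F}/\|A\|_{\rm F}\le\kappa/(1-\kappa)$.*
2. *If $\nu\kappa\le1/2$ in Theorem 2.1, then $\|A-B\|_{\rm F}\le\|A-C\|_{\rm F}$ for the matrix $C$ of that theorem.*
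3. *If $\operatorname{dist}_{\rm F}(A)<\frac13\min_{i,j}|A_{ij}|$, then $B$ is a nearest Cauchy matrix to $A$ in the Frobenius norm.*

*Proof.* The graph $G(0)$ is connected, and the sum in Theorem 6.2 is empty. If $D=H(x,y)$ satisfies $|1-A_{ij}D_{ij}|\le1/2$ for all $i,j$, then $D^{[-1]}$ is $0$-admissible. The first claim follows from this and (7). The second follows from $\|A^{[-1]}-H(x,y)\|_{\max}\le\nu\mu_{\max}(A)$. In the third case, every Cauchy matrix whose error is sufficiently close to $\operatorname{dist}_{\rm F}(A)$ is $0$-admissible. ∎

## 7. Examples

Both examples are exact calculations.

**Example 1.** Let $n\ge3$, $0<t<1/3$, and $A=(1-t)I+t\mathbf 1\mathbf 1^T$. The identity is a split Cauchy matrix, so $\operatorname{dist}_{\max}(A)\le t$ and $\operatorname{dist}_{\rm F}(A)\le nt$. Algorithm B with $\eta=1/10$ has error at most $2t$ in every entry.

The method of Theorem 2.1 gives

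$$
H(x,y)=A^{[-1]}+(t^{-1}-1)M_vM_w^T,\qquad \operatorname{trace}(M_vM_w^T)=n-2+n\,v^Tw .
$$

Suppose that $v^Tw\ge0$. This covers both algorithms of [8], all choices with $v=w$, and all nonnegative choices, even those depending on $A$. The trace is then at least $n/3$, so some diagonal entry of $H(x,y)$ is at least $1/(3t)$. If the output consists of Cauchy points, the error in that entry is at least $1-3t$.

Algorithm 4 of [1] minimizes $\sum_{i,j}(A_{ij}D_{ij}-1)^2$ over $D=H(x,y)$. The minimizing $D$ is unique, hence invariant under simultaneous permutations of rows and columns. Together with $D_{11}+D_{22}=D_{12}+D_{21}$, this forces $D$ to be constant. Some entry therefore has error at least $(1-t)/2$.

As $t\to0$, the ratio of the error to the optimal error is unbounded for each of these earlier methods, in both norms and already for $n=3$.

**Example 2.** Let $C$ have the interlaced points $x_i=i/n$ and $y_i=x_i+1/(2n)$ used in the experiments of [1]. Its entries of largest modulus form a path through all the vertices.

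Let $A=C+E$, where $E$ is any matrix with $\|E\|_{\max}\le\|C\|_{\max}/3$, and take $\eta\le1/10$. On that path,

$$
|A_{ij}|\ge\tfrac23\|C\|_{\max}>\sqrt3(1+\eta)\operatorname{dist}_{\max}(A).
$$

By Theorem 4.3, Algorithm B is optimal up to the factor $1+\eta$. This holds even though such a perturbation can reduce every entry outside the path to zero.
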